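# The Weisfeiler–Leman Barrier in Discrete Graph Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether discrete graph diffusion models can generate every distribution of graphs when the denoiser is a Graph Neural Network of limited expressive power. Since the noise breaks the symmetries of the input, the usual Weisfeiler–Leman (WL) lower bounds do not decide this question. We answer it in the negative, even for denoisers as strong as $k$-WL with $k$ linear in the number of nodes $n$. We first construct exponentially many distributions with disjoint supports whose denoising losses are exponentially close, for masking, edge removal and resampling noise alike. Our main result concerns masked diffusion with a fine schedule: one distribution remains at constant total variation distance from the model for every such denoiser, however it was obtained. We also determine the worst-case gap in the variational bound of masked diffusion up to logarithmic factors. It lies between $\Omega(n)$ and $O(n\log^2 n)$ on every level of the hierarchy, from message passing up to linear order.

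## 1 Introduction

Discrete diffusion is a leading approach to generating graphs such as molecules and networks [9, 20, 23]. These models corrupt the entries of an adjacency matrix at random, and train a Graph Neural Network (GNN), the *denoiser*, to restore them. A new graph is then produced from pure noise in many small denoising steps.

For classification, the limits of GNNs are well understood: most architectures are bounded by some level of the Weisfeiler–Leman hierarchy, and no fixed level separates all graphs [6]. For generation, much less is known. Limited expressiveness is the usual motivation for adding structural features to a denoiser [23], but it has remained unclear which distributions the resulting models can represent [24].

The difficulty is that a denoiser works on noisy graphs. A little randomness is enough to give every node its own WL color [3, 7], and GNNs are universal on such inputs [1]. Hence we ask: does the noise already make graph diffusion universal, or does the WL barrier survive it?

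Our starting point is the analysis of *markings* by Papp and Wattenhofer [18]. They replace the perturbation of a graph by the more informative operation of marking the perturbed places. They then show that even linearly many marks can fail to expose the twist in a Cai–Fürer–Immerman graph, because the twist can be moved into an unmarked region. We regard diffusion noise as a marking that fades away during sampling. We design distributions in which the last decisions of the sampler depend on twists that are no longer visible by then.

We obtain the following results, where $c>0$ is an absolute constant.

- For masking, edge removal and resampling noise, there are $2^{cn}$ distributions with disjoint supports on which every $cn$-WL denoiser has almost the same loss (Theorem 5.1).
- In masked diffusion, the exact minimizer of the loss outputs a graph in the support of such a distribution with probability at most $2^{-cn}$ (Theorem 5.2).
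- One might hope to do better with a denoiser that deliberately departs from the posterior. Our main result gives a distribution on which masked diffusion with a fine schedule has total variation error at least $c$ for *every* $cn$-WL denoiser (Theorem 5.3).
- The noise does remove most of the barrier. With a $1$-WL denoiser, masked diffusion loses only $O(n\log^2 n)$ nats on any distribution, although the entropy can be of order $n^2$. Going up to $cn$-WL still leaves a worst-case gap of $\Omega(n)$ (Theorem 5.4).

Since $n$-WL separates all graphs on $n$ nodes, the range of $k$ in the lower bounds is optimal up to a constant factor.

## 2 Related Work

Discrete diffusion in the form that we use is due to Austin *et al.* [5]. Graph versions include [9], DiGress [23] and the flow model DeFoG [20].

The closest work on their expressiveness is that of Wang *et al.* [24], who relate the score of a graph diffusion model to substructure counts, and find empirically that stronger backbones reproduce these counts better. Zhou *et al.* [25] treat the generative error of equivariant backbones through an assumption. Jamadandi *et al.* [11] show that Erdős–Rényi graphs are approximate fixed points of certain GNN denoisers. To our knowledge, no earlier work bounds the sampling error of a diffusion model from below for all $k$-WL denoisers, or gives an upper bound for $1$-WL denoisers that is nearly tight over all targets.

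Other obstructions are known for related generators. Equivariant denoisers have difficulty copying a conditioning graph [12], an effect that does not depend on the WL level. GFlowNets with $1$-WL policies cannot represent some distributions [22], but the inputs of these policies carry no diffusion noise.

A separate line of research studies randomness as a source of expressiveness, either through node features [1, 15] or through perturbed edges [3, 7]. There the random input is available when the prediction is made, whereas a diffusion model has to remove it.

Our gadgets are the standard encoding of linear equations as graphs [4, 6, 16]. We analyze them with the local solutions of expanding systems known from [21]. The frame in our construction is a variant of robustly self-ordered graphs [8].

## 3 Graph diffusion models

### 3.1 Graphs, noise and denoisers

We consider simple graphs $G$ on $[n]$, with an entry $G_e\in\{0,1\}$ for each of the $N=\binom n2$ pairs $e$. A *target* is a distribution $\mu$ on these graphs that is invariant under relabeling the nodes. A graph is *valid* if it lies in the support of $\mu$. We always assume that $n$ is sufficiently large.

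The noise is specified by a distribution $\nu$ on $\{0,1,*\}$. To obtain the noisy graph $Y_t$ at level $t\in[0,1]$, we select each pair independently with probability $t$, and overwrite its entry with an independent sample from $\nu$. This covers *masking* ($\nu=\delta_*$), *edge removal* ($\nu=\delta_0$) and *resampling* ($\nu$ is a Bernoulli distribution).

We use the folklore version of $k$-WL. The *type* of a tuple of nodes records the equalities and labels among its entries. Each $k$-tuple $\mathbf u$ starts with its type as its color $\chi(\mathbf u)$. One round replaces this color by

$$\Big(\chi(\mathbf u),\ \{\!\{\,\big(\operatorname{type}(\mathbf u,v),\chi(\mathbf u[1\!\leftarrow\! v]),\dots,\chi(\mathbf u[k\!\leftarrow\! v])\big): v\in[n]\,\}\!\}\Big).$$

For $k\ge2$ and $e=\{u,v\}$, the *view* $\operatorname{view}_k(Y,e)$ is the unordered pair of the color sequences of $(u,v,\dots,v)$ and $(v,u,\dots,u)$ over all rounds. For $k=1$, it consists of the color sequences of $u$ and $v$, together with $Y_e$. As usual, higher levels determine lower ones.

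A *$k$-WL denoiser* is any measurable function $q(\operatorname{view}_k(Y,e),t)\in[0,1]$, read as the probability that $e$ is an edge. There is no limit on its depth, width or precision. The case $k=1$ covers message passing with edge labels and global readouts. Higher-order networks [13] and GNNs with a constant number of marks [18, 19] are covered by a constant $k$.

### 3.2 Training and sampling

A denoiser is trained by comparing its prediction with $G_e$. Hence its population loss depends on the target only through the laws of the *observations* $(\operatorname{view}_k(Y_t,e),G_e)$. Under cross-entropy, the *optimal $k$-WL denoiser* is $\Pr[G_e=1\mid \operatorname{view}_k(Y_t,e)]$.

The *masked sampler* draws independent uniform times $T_e\in[0,1]$, and lets time run from $1$ down to $0$. At time $t$, the masked pairs are $A_t=\{e:T_e\le t\}$. In continuous time, pair $e$ is filled at time $T_e$ with a random bit, whose bias is the prediction of $q$ on the current state. With a *schedule* (a finite grid containing $0$ and $1$), the prediction is instead computed at the smallest grid point that is at least $T_e$. We write $P_q$ for the law of the output, and we use continuous time unless stated otherwise.

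The variational loss of masked diffusion is

$$\mathcal L_\mu(q)=\mathbb E\big[-\ln \Pr[\text{output}=G\mid T]\big],$$

where $G\sim\mu$ is independent of $T$ (see [10]). This is the cross-entropy of $q$ on a masked pair, summed over the pairs and integrated over $t$. Writing $\operatorname{Ent}$ for entropy, Jensen's inequality gives

$$\mathrm{KL}(\mu\,\|\,P_q)\le \mathcal L_\mu(q)-\operatorname{Ent}(\mu).\tag{1}$$

We define the *gap* $\Gamma_k(\mu)$ as the right-hand side for the optimal $k$-WL denoiser. By the chain rule, the unrestricted posterior has loss $\operatorname{Ent}(\mu)$ and generates $\mu$ exactly. The gap is therefore caused by the WL bound alone.

## 4 Graphs with a hidden secret

### 4.1 The construction

Let $\ell\ge 3$ be a large constant, fixed in Appendix C, and let $m=\lfloor n/(5160\ell)\rfloor$. We use $2m$ linear equations in $m$ variables over $\mathbb F_2$. Hamming weight is denoted by $|\cdot|$.

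**Lemma 4.1.** *There is a matrix $B\in\mathbb F_2^{2m\times m}$ with eight ones in each row, such that $|B^\top y|\ge|y|$ whenever $|y|\le m/1000$.*

Let $V_i$ be the set of variables of equation $i$, and let $\delta_i\in\mathbb F_2^{V_i}$ be the unit vector of its first variable. Our graphs have four kinds of nodes, and each node has a *role*.

- **Variable nodes** are triples $(j,\beta,s)$ with $j\in[m]$, $\beta\in[\ell]$ and $s\in\mathbb F_2$. The role is $(j,\beta)$.
- **Equation nodes** are triples $(i,\beta,\alpha)$ with $i\in[2m]$, $\beta\in[\ell]$ and $\alpha\in\mathbb F_2^{V_i}$ of even weight. The role is $i$, so it is shared by $128\ell$ nodes.
- There are $w\le n/20$ **board nodes**, each with its own role.
- All remaining nodes are **fillers**, each with its own role.

The first two kinds comprise $258\ell m\le n/20$ nodes, so there are at least $0.9n$ fillers.

For $b\in\mathbb F_2^{2m}$ and $x\in\mathbb F_2^{\binom w2}$, we define $G(b,x)$ as follows. For $j\in V_i$, the nodes $(i,\beta,\alpha)$ and $(j,\beta',s)$ form a *gadget pair*, which is an edge exactly if $s=(\alpha+b_i\delta_i)_j$. The pairs of board nodes, or *board pairs*, carry the vector $x$. A pair containing a filler receives a fixed bit that depends only on the two roles; we call these bits the *frame*. There are no other edges.

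Every relabeling of $G(b,x)$ comes with a *role map* from $[n]$ to the roles. The roles are not node features, but the frame allows us to recover them.

**Lemma 4.2.** *For some $\kappa=\kappa(\ell)\in(0,1)$, the frame can be chosen such that:*

1. *board nodes have degree above $0.75n$, and all other nodes have degree below $0.65n$;*
2. *if the role maps of two relabeled graphs $G(b,x)$ and $G(b',x')$ differ on $s$ nodes, then the graphs differ on at least $\kappa sn$ pairs incident to these nodes.*

In particular, a graph determines its role map. A masked graph is also compatible with at most one role map if every node lies in fewer than $\kappa n$ masked pairs.

### 4.2 What the marks cannot reveal

The kernel of $B^\top$ has dimension at least $m$. For $r\le m$, let $L$ be a matrix whose rows are $r$ independent vectors of this kernel. We call $Lb$ the *secret*.

The secret is determined by the roles and the gadget pairs. Indeed, declare either node of each role $(j,1)$ to represent $0$, and read off the parity of one node of each equation. This yields $b+Bz$ for some $z$, and $L(b+Bz)=Lb$.

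On the other hand, WL learns nothing about the secret when the noise is small. Let $M=\lfloor m/10^5\rfloor=\Theta(n)$.

**Lemma 4.3.** *Let $k\le M$, let $e$ be a pair, and let $A$ be a set of at most $M$ pairs. There is a subspace $W$, depending only on $A$ and $e$, with $W\cap\ker B^\top=\{0\}$ and the following property. If $Y$ is obtained from $G(b,x)$ by writing fixed labels on $A$, then $\operatorname{view}_k(Y,e)$ and $G(b,x)_e$ depend on $b$ only through $(\langle y,b\rangle)_{y\in W}$.*

For uniform $b$, these inner products are independent of $Lb$, since $W$ meets the row space of $L$ only in $0$.

Intuitively, we treat the endpoints of $A$ as marked nodes. As in [18], any change of the secret can be pushed away from the marks, and also away from the nodes that WL is currently examining. We prove all three lemmas in Appendix A.

## 5 Expressiveness of graph diffusion

The following theorems hold for a sufficiently small absolute constant $c>0$. Complete proofs are given in Appendices B–D.

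### 5.1 When the denoiser is trained

We begin with a result that is independent of the sampler and of the type of noise.

**Theorem 5.1.** *For some $r\ge cn$, there are targets $\mu_a$, $a\in\mathbb F_2^r$, with pairwise disjoint supports and the following property. Let $\bar\mu$ be their average. For all $k\le cn$ and all $\nu,t,e,a$, the laws of $(\operatorname{view}_k(Y_t,e),G_e)$ under $\mu_a$ and under $\bar\mu$ are within total variation distance $2^{-r}$.*

*Proof sketch.* We use a large random board, and require a checksum of the board to differ from the secret by $a$. If few pairs are overwritten, the secret is invisible. If many pairs are overwritten, the checksum is destroyed. ∎

Thus for any denoising loss with values in $[0,1]$, a minimizer for $\bar\mu$ is within $2^{1-r}$ of optimal for every $\mu_a$. Now run any sampler with this denoiser. Since the supports are disjoint, for all but a $2^{-r/2}$ fraction of the targets, the output is valid with probability at most $2^{-r/2}$.

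For masking, even exact optimization does not help.

**Theorem 5.2.** *Let $k\le cn$, and let $q$ be the optimal $k$-WL denoiser for $\mu_a$. The masked sampler outputs a valid graph with probability at most $2^{-cn}$.*

### 5.2 When the denoiser is arbitrary

The theorems above do not yet refute universality, since a sampler can reach the right output distribution without reversing the noise process. For most of its run, the mask identifies all nodes, and the denoiser sees the whole state. It could use this phase to steer the difficult pairs away from the remaining mask, or to correlate the graph with the mask so that the mask later serves as a hint. Our main result excludes all such strategies.

**Theorem 5.3.** *There is a target $\mu$ such that $\mathrm{TV}(\mu,P_q)\ge c$ for every $k\le cn$ and every $k$-WL denoiser $q$. This holds for the masked sampler in continuous time, and for every schedule whose steps have length at most $c/n$.*

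*Proof sketch.* We write the secret itself on a board with $\Theta(n)$ pairs. If the mask is independent of the graph, then with constant probability a board pair is still masked when the secret becomes invisible, and the denoiser has to guess.

To control the dependence created by the sampler, we count the valid completions of its state. The frame and the $\ell$ copies in the gadgets make this number drop much faster than the mask shrinks. A union bound over the completions, repeated each time the mask is halved, shows that the sampler has too little choice left to avoid the guess. ∎

### 5.3 The size of the barrier

Finally, we show that these examples are almost the worst possible in terms of the variational bound.

**Theorem 5.4.** *For every $1\le k\le cn$, we have*
$$cn\ \le\ \sup_\mu\,\Gamma_k(\mu)\ \le\ O(n\log^2 n).$$

The obstruction is specific to discrete noise on anonymous nodes. Under Gaussian noise, all entries are almost surely distinct, so the $1$-WL view determines the input up to isomorphism. The same holds if the denoiser is given unique node identifiers.

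We also note the scope of the lower bounds. They concern constructed worst-case targets, and we have not optimized $c$. Theorem 5.3 makes no claim about coarse schedules or other types of noise; in these settings, we only prove Theorem 5.1.

## A Proofs for Section 4

*Proof of Lemma 4.1.* Choose the sets $V_i$ independently and uniformly. The probability that some $s$ equations involve at most $5s$ variables is at most
$$\binom{2m}{s}\binom{m}{5s}\Big(\frac{5s}{m}\Big)^{8s}\le\big(250\,\mathrm e^6(s/m)^2\big)^s.$$
The sum over $1\le s\le m/1000$ is below $1$. If $s$ equations involve more than $5s$ variables, then at least $10s-8s$ variables occur exactly once among them, which proves the claim. ∎

*Proof of Lemma 4.2.* Choose the frame bits independently. A bit is $1$ with probability $0.9$ if one of its roles is a board role, and with probability $1/2$ otherwise. Part 1 then holds with probability $1-o(1)$ by Hoeffding's inequality.

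For part 2, fix role maps $\rho,\rho'$ that differ on a set $S$ of size $s\ge1$. Consider the pairs $\{u,v\}$ where $u\in S$, the node $v\neq u$ is a filler under both maps, and $\rho'(v)\ne\rho(u)$. There are at least $s(0.8n-2)/2\ge sn/3$ such pairs. Each of them reads two different frame bits under the two maps.

Let $R=128\ell$. A frame bit is read by at most $R$ pairs under each map, so we can greedily select $sn/(12R)$ of our pairs that share no bits. On these pairs, the two graphs differ independently, each time with probability at least $1/6$. With $\kappa=1/(144R)$, the claim therefore fails with probability $\exp(-\Omega(sn))$.

By relabeling both graphs, we may assume that $\rho$ is one fixed map. There are then at most $n^{2s}$ choices of $\rho'$, and a union bound over $s$ and $\rho'$ completes the proof. ∎

*Proof of Lemma 4.3.* For a set $J$ of at most $m/2000$ variables, let
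$$W(J)=\{y:\ |y|\le m/1000,\ \operatorname{supp}(B^\top y)\subseteq J\}.$$
By Lemma 4.1, each member has weight at most $|J|\le m/2000$. Hence $W(J)$ is a subspace, and $B^\top$ is injective on it.

The *variables of a node* are $\{j\}$ for a variable node, $V_i$ for an equation node, and $\emptyset$ otherwise. They depend only on the role. Let $J_0$ contain the variables of all endpoints of pairs in $A\cup\{e\}$, and set $W=W(J_0)$. For a tuple $\mathbf u$ of length at most $k+1$, let $J(\mathbf u)$ be $J_0$ together with the variables of its nodes. Then $|J(\mathbf u)|\le24(M+1)\le m/2000$.

Suppose that $\Delta=b+b'$ is orthogonal to $W$. Let $Y$ and $Y'$ be the overwritten versions of $G(b,x)$ and $G(b',x)$. Define
$$Z(J)=\{z\in\mathbb F_2^J:\ \langle B^\top y,z\rangle=\langle y,\Delta\rangle\ \text{ for all }y\in W(J)\}.$$
Then $0\in Z(J_0)$. For $J\subseteq J'$, restriction maps $Z(J')$ into $Z(J)$. This map is onto. Indeed, $B^\top y\mapsto\langle y,\Delta\rangle$ is a well-defined functional on $B^\top W(J')$, and $z\in Z(J)$ is a functional on $\mathbb F_2^J$. The two agree on the intersection $B^\top W(J)$ of their domains, so they have a common extension to $\mathbb F_2^{J'}$.

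If $V_i\subseteq J$, then $W(J)$ contains the $i$-th unit vector, so every $z\in Z(J)$ satisfies $\sum_{j\in V_i}z_j=\Delta_i$. Hence we can define a permutation $\psi_z$ of the nodes whose variables lie in $J$ by
$$(j,\beta,s)\mapsto(j,\beta,s+z_j),\qquad (i,\beta,\alpha)\mapsto(i,\beta,\ \alpha+z|_{V_i}+\Delta_i\delta_i),$$
with board nodes and fillers fixed. It preserves roles. By the definition of the gadget edges, it is an isomorphism between the induced subgraphs of $G(b,x)$ and $G(b',x)$ on these nodes. If $J\supseteq J_0$ and $z$ vanishes on $J_0$, then $\psi_z$ fixes all endpoints of $A\cup\{e\}$, so it is also an isomorphism between the induced subgraphs of $Y$ and $Y'$.

Write $\mathbf u\sim\mathbf u'$ if $\mathbf u'=\psi_z(\mathbf u)$ for some $z\in Z(J(\mathbf u))$ that vanishes on $J_0$. Related tuples have the same type in $Y$ and $Y'$, and their corresponding subtuples are related.

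Given related $k$-tuples, extend $z$ to the variables of each role separately, and permute the nodes of that role accordingly. This gives a bijection $\sigma$ of all nodes with $(\mathbf u,v)\sim(\mathbf u',\sigma(v))$ for every $v$. By induction on the rounds, related $k$-tuples have equal colors.

Tuples of endpoints of $e$ are related to themselves, so the two views agree. The clean entries at $e$ also agree, since $\psi_0$ fixes both endpoints. ∎

## B Proofs of Theorems 5.1 and 5.2

Let $w=\lfloor n/20\rfloor$ and $r=\lfloor M/2600\rfloor$. Choose $H\in\mathbb F_2^{r\times\binom w2}$ such that $y^\top H$ has weight at least $\binom w2/3$ for all $y\ne0$. A random matrix has this property with high probability. We call the supports of these vectors *checks*. Each check contains at least $(1/1200-o(1))N$ pairs. If a set of pairs meets every check, then the columns of $H$ at its board pairs span $\mathbb F_2^r$.

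The target $\mu_a$ is a uniformly relabeled $G(b,x)$, where $(b,x)$ is uniform subject to
$$Hx+Lb=a.$$
A graph determines both $x$ and $Lb$, so the supports are disjoint. Under $\bar\mu$, the pair $(b,x)$ is uniform.

*Proof of Theorem 5.1.* Condition on the relabeling, the overwritten set $A$ and the labels written on it, all of which are independent of $(b,x)$. We show that in each of the following cases, $Hx+Lb$ is independent of the observation under $\bar\mu$. The conditional laws under $\mu_a$ and $\bar\mu$ then coincide.

- Suppose $|A|\le M$. By Lemma 4.3, $Lb$ is uniform given $x$ and the observation.
- Suppose $A\setminus\{e\}$ meets every check. The observation is a function of $b$ and the entries of $x$ outside $A\setminus\{e\}$. Given these, $Hx$ is uniform.

Given its size, $A$ is a uniform set of pairs. Thus the probability that neither case applies is at most
$$2^r(1-1/1300)^M\le 2^r\exp(-2r)\le2^{-r}.\tag{2}$$
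∎

*Proof of Theorem 5.2.* Consider a valid graph with at most $M$ masked pairs, and a masked board pair $e$. We first show that $q=1/2$ on this input.

The view reveals the number of masked pairs. By Lemma 4.2(1), it also reveals that $e$ is a masked board pair. Fix any relabeling and mask consistent with these facts. Under $\mu_a$, the vector $x$ is uniform. By Lemma 4.3, the law of the view given $x$ is unaffected by the condition $Lb=a+Hx$, so it depends only on the unmasked entries of $x$. Hence the posterior of $x_e$ is $1/2$.

Now let $A'$ and $A$ be the last $\lfloor n^{3/2}\rfloor$ and the last $M$ pairs filled by the sampler. Except with probability $2^{-\Omega(n)}$, the following statements hold.

- Every node lies in fewer than $\kappa n$ pairs of $A'$.
- Under every relabeling, every check contains at least a $1/1300$ fraction of $A'$. Here each of the at most $n!\,2^r$ conditions fails with probability $\exp(-\Omega(n^{3/2}))$.

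Condition on the run up to the point where $A'$ remains. We may assume that the state has a valid completion, and then its role map is unique. The set $A$ is a uniform subset of $A'$. As in (2), it meets every check except with probability $2^{-r}$. There are $O(n)$ gadget pairs, so $A$ contains more than $r/2$ of them with probability at most $2^M\cdot O(n^{-1/2})^{r/2}=2^{-\Omega(n)}$.

Exclude these two events, and let $A$ contain $d$ board pairs. When $A$ remains, there are at most $2^{r/2}$ ways to fill its gadget pairs. Each valid way determines the secret and leaves $2^{d-r}$ ways to fill the board. All other pairs are forced. Each valid completion is produced with probability at most $2^{-d}$, so the output is valid with conditional probability at most $2^{-r/2}$. ∎

## C Proof of Theorem 5.3

Let $w$ be the largest integer with $\binom w2\le m$, and let $r=\binom w2\ge m/2$. The target $\mu$ is a uniformly relabeled $G(b,Lb)$ with uniform $b$. Let $\mathcal G$ be its support, and let $F(G)$ be the set of board pairs of $G\in\mathcal G$.

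The *history* at time $t$ consists of the times and values of all pairs outside $A_t$. Given the history, the times of the pairs in $A_t$ are independent and uniform on $[0,t]$. We inspect the run at the checkpoints
$$t_0=1,\qquad t_1=1-n^{-1/4},\qquad t_2=0.99,\qquad t_{j+1}=t_j/2\quad(j\ge2),$$
ending at $t_K\in[n^{-1/2},2n^{-1/2})$. These need not be grid points. Let $\mathcal C_j$ be the set of graphs in $\mathcal G$ that agree with the history at time $t_j$, so that $\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$.

In this appendix, "with high probability" means $1-o(1)$, uniformly over denoisers and schedules.

### C.1 Counting the completions

**Lemma C.1.** *For every $\eta>0$ and every sufficiently large constant $\ell$, with high probability we have $|\mathcal C_K|\le1$ and $|\mathcal C_j|\le \exp(h_j)$ for all $j$, where*
$$h_0=2n\ln n,\qquad h_1=n,\qquad h_j=\eta\, r\,t_j^2+n^{0.45}\quad(j\ge2).$$

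*Proof.* The bound for $j=0$ follows from $|\mathcal G|\le n!\,2^{2m}$.

Consider two graphs whose role maps differ on at least $n^{1/3}$ nodes. By Lemma 4.2, they agree outside $A_{t_1}$ with probability at most $\exp(-\kappa n^{13/12})$. By a union bound over $\mathcal G^2$, with high probability no two such graphs both lie in $\mathcal C_1$. Then $\mathcal C_1$ uses at most $n^{2n^{1/3}}\le \exp(n^{0.4})$ role maps.

Fix one of these maps. Its gadget pairs split into $16m$ *blocks*, one for each equation and each variable of that equation. We regard a block as a matrix, with a row for each of the $128\ell$ equation nodes and a column for each of the $\ell$ roles of the variable. An entry records whether the row node is adjacent to the smaller or the larger node of the column's role.

In every graph of $\mathcal G$ with this role map, each entry is the sum of a row bit and a column bit. Hence a block has at most $2^{129\ell}$ fillings. An entry is *known* if one of its two pairs has been filled. If the known entries form a connected bipartite graph on all rows and columns, then they determine the block. Otherwise we call the block *open*.

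The roles and the blocks determine the secret, and thus the whole graph. This gives $|\mathcal C_1|\le\exp(n^{0.4}+16m\cdot129\ell)\le \exp(n)$.

Suppose that the entries are unknown independently, each with probability at most $p$, and let $\theta=1-(1-p)^2\ge p$. A block is not open if each row has a known entry, and every two columns have known entries in a common row. It is therefore open with probability at most
$$u(p)=129\,\ell^2\theta^{\ell}.\tag{3}$$

Condition on the history at $t_1$, and let $j\ge2$. We apply (3) with $p=t_j/t_1\le0.995$. Then $\theta\le\min\{\theta_0,3t_j\}$ for an absolute constant $\theta_0<1$, so $u(p)=O(\ell^2\theta_0^{\ell}\,t_j^2)$.

Different blocks are open independently, and a sum $X$ of independent indicators satisfies $\Pr[X\ge2\,\mathbb EX+\lambda]\le \exp(-\lambda)$. Hence with high probability, for all of our role maps and all $j\ge 2$, at most $32m\,u(p)+2n^{0.4}$ blocks are open at time $t_j$. It follows that
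$$|\mathcal C_j|\le \exp\!\big(n^{0.4}+129\ell\,(32m\,u(p)+2n^{0.4})\big)\le \exp\!\big(O(\ell^3\theta_0^\ell)\,r\,t_j^2+n^{0.45}\big).$$
This is the required bound when $\ell$ is large.

Finally, at time $\kappa/2$, with high probability every node lies in fewer than $\kappa n$ masked pairs, so at most one role map remains. Condition on the history at this time. By (3), each block is open at $t_K$ with probability $O(n^{-\ell/2})$. Since $\ell\ge3$, with high probability none is open, and $|\mathcal C_K|\le1$. ∎

### C.2 The board cannot be steered away from the mask

**Lemma C.2.** *Let $\ell$ be a sufficiently large constant. Fix weights $\omega(G,e)\in[0,1]$ for $G\in\mathcal G$ and $e\in F(G)$, and let*
$$S_j(G)=\frac1{t_j}\sum_{e\in F(G)\cap A_{t_j}}\omega(G,e).$$
*With high probability, every $G\in\mathcal C_K$ satisfies $|S_K(G)-S_0(G)|\le r/20$ and $|F(G)\cap A_{t_K}|\le2t_Kr$.*

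*Proof.* There are $\exp(O(\sqrt n\log n))$ sets of $w$ nodes. By Hoeffding's inequality, with high probability each of them contains at most $0.02r$ pairs outside $A_{t_2}$. Then $|S_2(G)-S_0(G)|\le0.03r$ for every $G$ and every choice of weights.

Let $j\ge2$, and condition on the history at $t_j$. Suppose that $|F(G)\cap A_{t_j}|\le2t_jr$. Then $S_{j+1}(G)$ is a sum of at most $2t_jr$ independent terms in $[0,2/t_j]$, and its mean is $S_j(G)$. Hence
$$\Pr\Big[|S_{j+1}(G)-S_j(G)|>\sqrt{8rh_j/t_j}\,\Big]\le2\exp(-2h_j).$$
The set $\mathcal C_j$ is determined by the history, so Lemma C.1 allows a union bound over its members. The deviations sum to
$$\sum_{j=2}^{K-1}\sqrt{8rh_j/t_j}=O(\sqrt\eta)\,r+O(n^{0.975}).$$
This is at most $0.02r$ for a small absolute constant $\eta\le1$. We fix this $\eta$ and the corresponding $\ell$.

We apply the argument both to $\omega$ and to the constant weight $1$. By induction on $j$, the latter supplies the assumption $|F(G)\cap A_{t_j}|\le2t_jr$ for all $G\in\mathcal C_j$ and $2\le j\le K$. ∎

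### C.3 The mask cannot carry a hint

We need a concentration bound for functions of a thinned set. It follows from the tensorization of strong data processing inequalities [2]; we include the argument.

**Lemma C.3.** *Let $U$ be a finite set, let $g:2^U\to[0,1]$, and let $0<a,p\le1/2$. Obtain $U'$ by deleting each element of $U$ with probability $a$, and obtain $U''$ by keeping each element of $U'$ with probability $p$, all independently. Then for $\lambda>0$,*
$$\Pr\big[\,\mathbb E[g(U'')\mid U']\le\mathbb E g(U'')-\lambda\,\big]\le\exp\Big(-\frac{\lambda^2\ln(1/a)}{2p}\Big).$$

*Proof.* Write $\mathrm{kl}$ for the divergence between Bernoulli laws. The refined Pinsker inequality [17] states that
$$\mathrm{kl}(a'\|a)\ge \frac{\ln((1-a)/a)}{1-2a}\,(a'-a)^2\qquad\text{for all }a'\in[0,1],$$
where the coefficient is $2$ at $a=1/2$. This coefficient is at least $\ln(1/a)$, because $-\ln(1-a)\le2a\ln2\le2a\ln(1/a)$. Bounding $\mathrm{kl}$ from above by the $\chi^2$-divergence, we get
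$$\mathrm{kl}\big(p(1-a')\,\|\,p(1-a)\big)\le4p(a'-a)^2\le\gamma\,\mathrm{kl}(a'\|a),\qquad\gamma=\frac{4p}{\ln(1/a)}.$$

Let $X_i$ and $Z_i$ indicate membership in $U'$ and $U''$, and let $P$ be their joint law. Let $Q$ be $P$ conditioned on the event $E$ in the statement, which depends only on $X$. We may assume that $\Pr[E]>0$. The chain rule gives
$$\begin{aligned}\mathrm{KL}(Q_Z\|P_Z)&=\sum_i\mathbb E\,\mathrm{KL}(Q_{Z_i|Z_{<i}}\|P_{Z_i})\le\gamma\sum_i\mathbb E\,\mathrm{KL}(Q_{X_i|Z_{<i}}\|P_{X_i})\\&\le\gamma\sum_i\mathbb E\,\mathrm{KL}(Q_{X_i|X_{<i}}\|P_{X_i})=\gamma\ln\frac1{\Pr[E]}.\end{aligned}$$
The second inequality uses convexity, and the fact that $Z_{<i}$ is independent of $X_i$ given $X_{<i}$. Since $\mathrm{TV}(Q_Z,P_Z)\ge\lambda$, Pinsker's inequality gives $2\lambda^2\le\gamma\ln(1/\Pr[E])$. ∎

Let $\xi\le1/16$ be a small positive constant with $\xi n\le M/2$. Choose a time $\tau\in[\xi/(2n),\xi/n]$. If there is a schedule, we take $\tau$ to be a grid point, which is possible when $c\le\xi/2$. We call a pair *late* if $T_e\le\tau$.

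For $G\in\mathcal G$ and a late pair $e$, show the denoiser the graph $G$, with the mask and the time that the sampler uses for $e$. Let $\operatorname{err}(G,e,T)$ be the probability that it fills $e$ with $1-G_e$. This depends on $T$ only through the late pairs and their times.

Let $g_{G,e}(U)$ be the mean of $\operatorname{err}(G,e,T)$, given that the set of late pairs is $U\cup\{e\}$. Define
$$\varphi_j(G,e)=\mathbb E_U\,g_{G,e}(U),$$
where $U$ contains each pair of $A_{t_j}\setminus\{e\}$ independently with probability $\tau/t_j$. Thus $\varphi_j$ is a function of the mask at time $t_j$, and $\varphi_0$ is deterministic.

**Lemma C.4.** *If $\xi$ is small enough, then with high probability $\varphi_K(G,e)\ge\varphi_0(G,e)-0.01$ for all $G\in\mathcal C_K$ and $e\in F(G)$.*

*Proof.* Condition on the history at $t_j$. Apply Lemma C.3 to the set $A_{t_j}\setminus\{e\}$, with $a_j=1-t_{j+1}/t_j$ and $p_j=\tau/t_{j+1}$. Except with probability $\exp(-2h_j)$, we have
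$$\varphi_{j+1}(G,e)\ge\varphi_j(G,e)-\lambda_j,\qquad \lambda_j^2=\frac{4\tau h_j}{t_{j+1}\ln(1/a_j)}.$$
By Lemma C.1, we can take a union bound over all $G\in\mathcal C_j$, all $e$ and all $j$.

For $j=0$, the factor $\ln(1/a_0)=(\ln n)/4$ cancels the logarithm in $h_0$, so $\lambda_0^2=O(\xi)$. We also have $\lambda_1^2=O(\xi)$. For $j\ge2$, we have $\lambda_j^2=O(\xi)(t_j+n^{-0.55}/t_j)$. The checkpoints decrease geometrically and are at least $n^{-1/2}$, so $\sum_j\lambda_j=O(\sqrt\xi)$. ∎

### C.4 Completing the proof

Let $\bar\varphi(G)$ be the average of $\varphi_0(G,e)$ over $e\in F(G)$, and set $\bar\varphi=0$ outside $\mathcal G$. We claim that
$$\mathbb E_{G\sim\mu}\,\bar\varphi(G)\ge1/2-o(1).\tag{4}$$

To see this, fix the relabeling and a board pair $e$. In the definition of $\varphi_0$, the times are independent of $b$, and with high probability at most $M$ pairs are late. Fix such times. By Lemma 4.3, the view is a function of $(\langle y,b\rangle)_{y\in W}$ and the unmasked coordinates of $Lb$. The masked coordinate $(Lb)_e$ is a fair bit independent of these. The denoiser thus errs with probability $1/2$, which proves (4).

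Now consider a history at time $t_K$ that satisfies the conclusions of Lemmas C.1, C.2 (with $\omega=\varphi_0$) and C.4. Suppose that $\mathcal C_K=\{G\}$, and let $D$ be the set of late pairs in $F(G)$.

Given $T$, the probability of producing $G$ is the product of the probabilities of filling each remaining pair correctly. Hence the output is invalid with probability at least $\operatorname{err}(G,e,T)$ for every $e\in D$, and so with probability at least
$$\sum_{e\in D}\operatorname{err}(G,e,T)-\binom{|D|}2.$$
Each remaining pair is late independently with probability $\tau/t_K$. The conditional expectation of this bound is therefore at least
$$\frac{\tau}{t_K}\sum_{e\in F(G)\cap A_{t_K}}\varphi_K(G,e)-2(\tau r)^2\ \ge\ \tau r\big(\bar\varphi(G)-0.05-0.02-2\tau r\big)\ \ge\ \tau r\big(\bar\varphi(G)-\tfrac14\big),$$
where we used $\tau r\le\xi\le1/16$.

Let $\widehat G$ be the output, and let $\delta=\mathrm{TV}(\mu,P_q)$. On the histories just considered, $\bar\varphi(\widehat G)\le\bar\varphi(G)$. If instead $\mathcal C_K$ is empty, then the output is invalid and $\bar\varphi(\widehat G)=0$. Averaging over histories and using (4), we obtain
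$$\delta\ \ge\ \Pr[\widehat G\notin\mathcal G]\ \ge\ \tau r\big(\mathbb E\,\bar\varphi(\widehat G)-\tfrac14-o(1)\big)\ \ge\ \tau r\big(\tfrac14-\delta-o(1)\big).$$
Thus $\delta\ge\tau r/5\ge\xi m/(20n)$, which is bounded below by a positive constant. ∎

## D Proof of Theorem 5.4

For the lower bound, take $\mu_a$ and its optimal $k$-WL denoiser $q$. By (1) and Theorem 5.2,
$$\Gamma_k(\mu_a)\ge\mathrm{KL}(\mu_a\|P_q)\ge-\ln P_q(\operatorname{supp}\mu_a)=\Omega(n).$$

For the upper bound, we use the mask to identify the nodes. Statements of the following kind are known [7, 14]. We give a proof because we need a polynomially small failure probability.

**Lemma D.1.** *There is a constant $C$ such that for $C\ln^2n/n\le p\le1/2$, two rounds of $1$-WL give distinct colors to all nodes of the Erdős–Rényi graph with edge probability $p$, except with probability $n^{-3}$.*

*Proof.* Let $d=np$, fix $u\ne v$, and expose the pairs containing $u$ or $v$. Among the other nodes, let $U$ contain those adjacent only to $u$, let $U'$ contain those adjacent only to $v$, and let $R$ contain the rest. Except with probability $\exp(-\Omega(d))$, we have $|U|\ge d/3$ and $|R|\ge n/3$.

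Expose all further pairs except those between $U$ and $R$. The degrees in $U'$ are now fixed. The degrees $D_z$, $z\in U$, are independent shifted $\operatorname{Bin}(|R|,p)$ variables. If $u$ and $v$ have the same color after two rounds, then the multiset of the $D_z$ equals the fixed multiset of degrees in $U'$.

Let $I_z=\lfloor D_z/2\rfloor$. Call $z$ *central* if both $2I_z$ and $2I_z+1$ are within $3\sqrt d$ of $\mathbb ED_z$. By Chebyshev's inequality, this has probability at least $3/4$. In this range, consecutive binomial probabilities have ratio $1+O(d^{-1/2})$. So given $I_z$, each parity of a central $D_z$ has probability at most $2/3$.

Every value of $I_z$ has probability $O(d^{-1/2})$. Choose $s=\Theta(\sqrt d)$ such that any $s$ values have total probability at most $1/4$. Reveal the $I_z$ one at a time. Until central nodes have taken $s$ different values, each node is central with a new value with probability at least $1/2$. Hence we reach $s$ values except with probability $\exp(-\Omega(d))$.

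Select one central node for each of these values, and reveal the degrees of all other nodes of $U$. The fixed multiset now permits at most one parity for each selected node. All parities match with probability at most $(2/3)^s$. The total failure probability is $\exp(-\Omega(\sqrt d))\le n^{-5}$ for large $C$, and we take a union bound over $u,v$. ∎

Call a noisy graph *discrete* if two rounds of $1$-WL separate all of its nodes. The view shows whether this is the case. If it is, then the third-round color of a node lists its label towards every second-round color, and any fourth-round color lists all third-round colors. Hence $\operatorname{view}_1(Y,e)$ determines $(Y,e)$ up to isomorphism. Since $\mu$ is invariant, it also determines the unrestricted posterior of $G_e$.

Let $q$ output this posterior on discrete inputs, and $1/2$ on all other inputs. This is a $1$-WL denoiser. Comparing it with the unrestricted posterior gives
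$$\Gamma_k(\mu)\le\Gamma_1(\mu)\le N\ln2\int_0^1\Pr[Y_t\text{ is not discrete}\mid e\text{ is masked}]\,dt.$$

The masked pairs of $Y_t$ form an Erdős–Rényi graph with edge probability $t$. The colors of $Y_t$ refine those of this graph and of its complement. Let $p_0=C\ln^2n/n$. For $t\in[p_0,1-p_0]$, Lemma D.1 bounds the integrand by $n^{-3}/t\le n^{-2}$. Therefore
$$\Gamma_k(\mu)\le N\ln 2\,(2p_0+n^{-2})=O(n\log^2n).$$
∎
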